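# The chain control sets of generic discrete-time systems in dimension at most three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time control systems given by diffeomorphisms of a closed manifold of dimension at most three, with at least two inputs ranging in a convex body with smooth boundary. For $2\le r\le\infty$, we prove that a $C^r$-open and dense set of these systems has only finitely many chain control sets, and that these are exactly the closures of the control sets with nonempty interior. They persist under perturbation, the forward invariant ones are attractors, and chain controllability implies controllability.

## 1. Introduction

Control sets are the maximal regions in which a system can be steered approximately between any two states. Chain control sets are their counterpart when arbitrarily small jumps are tolerated. The two notions can be far apart. Cavalheiro, Cossich and Santana [3] exhibit discrete-time systems on the two-dimensional affine group whose chain control set is the union of a continuum of control sets, all with empty interior. The same happens for $(x,y)\mapsto(x,y+u_1)$ on the torus. It is natural to ask whether this gap is exceptional, and whether most systems decompose into finitely many controllable pieces.

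For linear systems, uniqueness and structure of the chain control set are studied in [6, 7]. For nonlinear systems, Colonius and Kliemann [5] follow a chain control set along an increasing family of control ranges. Under their inner pair condition, it is the closure of a control set for all but countably many ranges. This gives neither finiteness nor openness. Davydov [8] proved structural stability of generic continuous-time systems on closed orientable surfaces, but discrete time is harder: without controls, finiteness fails for locally generic $C^2$ surface diffeomorphisms [15].

When the control is viewed as noise, Araújo [1] obtained finitely many minimal invariant domains under nondegeneracy assumptions. For full-dimensional noise, Zmarrou and Homburg [16] showed that stability is residual in general, and open and dense on the circle. Kourliouros et al. [12] proved persistence of minimal invariant sets with smooth boundary under a normal hyperbolicity assumption.

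In this work we answer the question on closed manifolds of dimension at most three, for systems with at least two inputs and a convex control range with smooth boundary. For an open and dense set of such systems, also in the $C^\infty$ topology, there are finitely many chain control sets, each the closure of a control set (Theorem 3). The dependence on the inputs is arbitrary, and there may be fewer inputs than states. We do not treat a single input, higher dimensions, or noncompact state spaces such as that of [3].

The proof embeds a system in a one-parameter family in which chains at one parameter become true trajectories at all larger parameters. A Sard-type estimate then shows that few parameters are critical. Only this estimate restricts the dimension.

Several ideas are adapted from elsewhere. Monotone families come from [5], and closing by a one-sided push appears in Gan and Shi [10]. Generic corank one is known in continuous time [4]. Our crossing argument imitates Mather's graph theorem [14], and Lemma 9 is an argument of Mañé [13]. Lemma 13 is a variant of the borderline Sard theorem of Bates [2]. Fathi, Figalli and Rifford [9] use estimates of this kind for the Mather quotient.

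Section 2 contains the definitions and the main statement. Section 3 studies trajectories that cannot be made robust and constructs the family. Section 4 gives an open condition that implies the conclusions, and Section 5 proves that it is dense.

## 2. Preliminaries

Let $M$ be a closed connected Riemannian manifold of dimension $n$, with distance $d$. We identify vectors and covectors by the metric. Let $U\subset\mathbb R^m$, $m\ge2$, be a compact convex neighborhood of $0$ with $C^\infty$ boundary. For $2\le r\le\infty$, let $\mathcal S^r$ be the space, with the $C^r$ topology, of $C^r$ maps $f:U\times M\to M$ such that every $f_u=f(u,\cdot)$ is a diffeomorphism. Each $f$ defines a system
$$\Sigma:\quad x_{k+1}=f_{u_k}(x_k),\qquad u_k\in U,$$
with solutions $\varphi(k,x,u)$. Its *time reversal* is given by the maps $f_u^{-1}$.

A *block* of length $\ell$ is a finite trajectory $x_0,\dots,x_\ell$ together with its controls. We regard it as a point of $M\times U^\ell$. Let $\mathcal R(x)$ be the set of endpoints of blocks of positive length starting at $x$. The system is *controllable* if $\mathcal R(x)=M$ for all $x$. We use the definitions of [3].

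**Definition 1.** A *control set* is a maximal nonempty set $D$ such that each $x\in D$ starts a forward trajectory in $D$ and satisfies $D\subset\overline{\mathcal R(x)}$.

Every nonempty set with these two properties lies in a unique control set.

**Definition 2.** An *$(\varepsilon,k)$-chain* from $x$ to $y$ is a finite sequence of blocks of length at least $k$. The first starts at $x$, each ends within $\varepsilon$ of the start of the next, and the last ends within $\varepsilon$ of $y$. A *chain control set* is a maximal nonempty set $E$ such that each point lies on a bi-infinite trajectory in $E$, and any two points are joined by $(\varepsilon,k)$-chains for all $\varepsilon,k$. The system is *chain controllable* if $M$ is a chain control set.

Write $x\rightsquigarrow y$ if there are $(\varepsilon,1)$-chains from $x$ to $y$ for all $\varepsilon$. This relation is transitive, and it is closed in $(f,x,y)$. Mutual relation divides $\{x:x\rightsquigarrow x\}$ into compact *classes*.

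If $x,y$ lie in a class $E$, closedness shows that $(\varepsilon,1)$-chains from $x$ to $y$ stay arbitrarily near $E$ as $\varepsilon\to0$. Taking limits, each point of $E$ lies on a bi-infinite trajectory in $E$. Long chains with small jumps can be regrouped, by uniform continuity, into blocks with lengths in $[k,2k]$. Hence the classes are exactly the chain control sets. Each control set lies in one class.

A compact set $E$ is *forward invariant* if $f(U\times E)\subset E$. It is an *attractor* if, in addition, trajectories starting sufficiently near $E$ stay in any prescribed neighborhood of $E$ and converge to $E$.

**Theorem 3.** *Let $n\le3$, let $U$ be as above, and let $2\le r\le\infty$. There is an open and dense set $\mathcal G\subset\mathcal S^r$ such that the following hold for every $f\in\mathcal G$.*

1. *There are finitely many chain control sets $E_1,\dots,E_s$.*
2. *There are exactly $s$ control sets $D_1,\dots,D_s$ with nonempty interior, and $E_j=\overline{D_j}$.*
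3. *Near $f$, the number $s$ is constant and the sets $E_j$ vary continuously in the Hausdorff metric.*
4. *Every minimal nonempty closed forward invariant set is one of the $E_j$, and every forward invariant $E_j$ is an attractor.*
5. *If the system is chain controllable, it is controllable.*

## 3. Control sets of $\Sigma$

In this section and the next, $n$ is arbitrary.

Call $\operatorname{int}U$ and $\partial U$ the *faces* of $U$. Both have positive dimension. Fix smooth vector fields $Y_1,\dots,Y_b$ on $U$ that span, at each point, the tangent space of its face. Let $u\oplus w$ be the image of $u$ under the time-one flow of $\sum w_iY_i$. For a block of length $\ell$, put
$$\Phi(w)=\varphi(\ell,x_0,u\oplus w),\qquad w\in(\mathbb R^b)^\ell .$$

**Definition 4.** A block is *regular* if $D\Phi(0)$ is onto. It is a *fold* if $D\Phi(0)$ has rank $n-1$ and the *Hessian* $p\cdot D^2\Phi(0)$ does not vanish identically on $\ker D\Phi(0)$, where $p\ne0$ annihilates the image. The system is *nondegenerate* if, for some $N$, every block of length $N$ is regular or a fold.

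These notions can equally be computed in coordinates on the faces. A block containing a regular block is regular. A block containing a fold is regular or a fold. Being regular or a fold is an open condition, so nondegeneracy with a given $N$ is $C^2$-open.

**Proposition 5.** *Smooth nondegenerate systems are dense in $\mathcal S^r$.*

*Proof:* Approximate by a smooth system and extend it to $\Omega\times M$, where $\Omega\supset U$ is open. We use the multijet transversality theorem [11, Theorem II.4.13]. A residual set of smooth maps avoids any prescribed countable union of submanifolds of codimension greater than $s(m+n)$ in the space of 2-jets at $s$ distinct points. Call $s(m+n)$ minus the codimension the *excess*, so that conditions of negative excess are avoided. All conditions below are semialgebraic in charts flattening $\partial U$, and there are countably many.

A block defines a directed graph. Its $V$ vertices are the distinct states, and its $s$ edges are the distinct pairs $(u_k,x_k)$. Fix the combinatorial type of the block and the face of each edge $e$, of dimension $m_e\ge1$. The jet at $e$ includes, as independent coordinates:

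- the invertible matrix $A_e=\partial_xf$;
- the derivative $B_e$ along the face;
- the second derivative $H_e$ in the first face coordinate.

The incidences and the faces have codimension $n(2s-V)+\sum(m-m_e)$. They leave excess $n(V-s)+\sum m_e$.

If the block is not regular, there is a line of covectors at $x_0$ whose transport by the $A_e$ annihilates $B_e$ at every passage through $e$. The line has $n-1$ parameters, and the first passages impose $\sum m_e$ independent conditions on the $B_e$. Thus the excess is at most
$$n(V-s)+n-1.\tag{1}$$

We show that, generically, every forward trajectory has an initial block that is regular or a fold. Compactness of $M\times U^{\mathbb N}$ then provides $N$. Suppose that a trajectory has no such block.

*Infinitely many edges.* Take an initial block with $s=2n^2$, and note that $V\le s+1$. If its rank is at most $n-2$, use a plane of covectors instead of a line. The excess is then at most $n+2(n-2)-\sum m_e<0$.

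If the rank is $n-1$, divide the first passages into $2n$ groups of $n$. Varying the first face coordinate at the times in one group gives a nonzero kernel vector $w$. Its Hessian is
$$\sum_k w_k^2\,p_{k+1}\cdot H_{e_k}+\text{terms containing no }H_e,$$
where $p_k$ is the transported covector. Vanishing of the Hessian therefore imposes $2n$ further independent conditions. By (1), the excess is negative.

*Finitely many edges.* By (1), generically $V\ge s$. Every vertex has an outgoing edge, so it has exactly one. The trajectory therefore ends in a simple cycle, of length $q$, say. For this cycle the incidences leave excess $\sum m_e$.

The covectors whose transport annihilates the $B_e$ forever form a nonzero space, invariant under transport around the cycle. If it has dimension at least two, it contains an invariant plane. Invariance cancels the parameters of the plane, and the excess is $-\sum m_e<0$.

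Otherwise the space is an invariant line, with real multiplier $\lambda\ne0$. The excess is zero, and long blocks have rank $n-1$. Vary the first face coordinate at times $0,2q,\dots,2(n-1)q$ to obtain a nonzero kernel vector. Its Hessian is $\big(\sum_j\lambda^{2j}w_j^2\big)\,p_1\cdot H_{e_0}$ plus terms containing no $H_e$. Its vanishing makes the excess negative. ∎

Let $\mathcal I=\mathcal I_f\subset M\times M$ be the set of pairs joined by a regular block, of any length. Write $\mathcal I(x)$ and $\mathcal I^{-1}(y)$ for its sections. By the implicit function theorem, the condition $(x,y)\in\mathcal I_f$ is open in $(f,x,y)$. It is preserved when arbitrary blocks are attached at either end.

A block is *extremal* if $(x_0,x_\ell)\notin\mathcal I$. An infinite trajectory is *extremal* if all its blocks are. Extremality passes to sub-blocks and to limits, also when the system varies.

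**Lemma 6.** *Let $F(w,\lambda)$ be a $C^2$ map into $\mathbb R^{n-1}\times\mathbb R$, with coordinates $z=(z',z_n)$, and let $F(0,0)=0$. Suppose that $D_wF(0,0)$ has image $\mathbb R^{n-1}\times0$, and that $D_w^2F_n(0,0)$ is negative on some kernel vector. There is a $C^2$ function $\gamma(z',\lambda)$ such that, for small $z$ and $\lambda$:*

*(a) if $z_n<\gamma(z',\lambda)$, then $z=F(w,\lambda)$ for some $w$ at which $D_wF$ is onto;*

*(b) the point $z=F(0,\lambda)$ satisfies $z_n\le\gamma(z',\lambda)$. If $D_wF(0,\lambda)$ is not onto, equality holds, and $dz_n-\partial_{z'}\gamma$ annihilates the image and sends $\partial_\lambda F$ to $\partial_\lambda\gamma$.*

*Proof:* Restrict $w$ to the span of the given kernel vector and an $(n-1)$-dimensional space mapped onto $\mathbb R^{n-1}$. Use as coordinates $z'$ and the coefficient $s$ of the kernel vector. Then $F=(z',Q(z',s,\lambda))$, with $\partial_sQ=0$ and $\partial_s^2Q<0$ at the origin.

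Put $\gamma=\max_{|s|\le s_0}Q$ for a small $s_0$. The maximum is attained at the unique zero of $\partial_sQ$, which is $C^1$ in $(z',\lambda)$. There $d\gamma=\partial_{(z',\lambda)}Q$, so $\gamma$ is $C^2$. The intermediate value theorem gives (a). For (b), $w=0$ corresponds to $s=0$, which is the maximum point when $D_wF$ is not onto. The last assertions follow by differentiating $F_n-\gamma(F',\lambda)$ at this maximum. ∎

Suppose from now on that $f$ is nondegenerate. An extremal block of length $\ell\ge N$ is a fold, and its Hessian is semidefinite on the kernel. Indeed, otherwise the last coordinate of $\Phi$ would have a nondegenerate saddle on a surface inside $\{z'=0\}$. Its zero level would then contain regular points, giving $(x_0,x_\ell)\in\mathcal I$.

Choose $p_\ell$ so that the Hessian is nonpositive, and put $p_k=p_{k+1}\circ Df_{u_k}(x_k)$. We call $(p_k)$ the *normal*. It is defined up to a positive factor, and we write $\nu_k=p_k/|p_k|$.

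Normals agree on sub-blocks of length at least $N$. Unit normals depend continuously on the extremal block and on $f\in\mathcal S^2$, because the rank is constant and the Hessian is nonzero.

Time reversal replaces $p_k$ by $-p_k$. To see this, define $\Psi(w)$ by $\varphi(\ell,\Psi(w),u\oplus w)=x_\ell$. Differentiating twice gives $p_0\cdot D^2\Psi=-p_\ell\cdot D^2\Phi$ on the common kernel.

**Lemma 7.** *(a) Every block of length $\ell\ge N$ satisfies $x_\ell\in\overline{\mathcal I(x_0)}$ and $x_0\in\overline{\mathcal I^{-1}(x_\ell)}$.*

*(b) Consider extremal blocks of length at least $N$ from $a$ to $x$ and from $x$ to $a'$, with unit normals $\nu\ne\nu'$ at $x$. Then $x\in\overline{\mathcal I(a)\cap\mathcal I^{-1}(a')}$. In particular, $(a,a')\in\mathcal I$.*

*Proof:* Part (a) is clear for regular blocks. For folds it follows from Lemma 6 and time reversal. In (b), the vector $v=\nu'-\nu$ satisfies $\nu\cdot v<0<\nu'\cdot v$. By Lemma 6, $\exp_x(sv)$ lies in both sets for small $s>0$. ∎

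We now construct the family that turns chains into trajectories.

**Proposition 8.** *Let $f$ be smooth and nondegenerate. There are a smooth vector field $Z$, with flow $\psi_t$, an integer $L\ge N$ and constants $t_0,c,C,\rho>0$ such that the nondegenerate systems $g^t_u=\psi_t\circ f_u$ have the following properties. Here $-t_0\le t\le t'\le t_0$, $\delta=t'-t$ and $\mathcal I_t=\mathcal I_{g^t}$.*

*(i) If $\delta>0$ and $E$ is a class of $g^t$, then $E\times E\subset\mathcal I_{t'}$.*

*(ii) Take an extremal block of $g^t$ of length $L$, and put $a=|p_0|/|p_L|$. If $y\in\mathbb R$ and $z\in T_{x_L}M$ satisfy $|y|,|z|<\rho$ and*
$$\nu_L\cdot z+C(|z|^2+y^2)<ay+c\delta,$$
*then $(\exp_{x_0}(y\nu_0),\exp_{x_L}z)\in\mathcal I_{t'}$. The same holds for the time-reversed family.*

*Proof:* The bi-infinite extremals of $f$ form a compact shift-invariant set $\mathcal N$. Let $\xi=(x_k,u_k)$ belong to a minimal subset of $\mathcal N$. We claim that every extremal block of length at least $2N$ through $x_0$ has unit normal $\nu_0(\xi)$ there.

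Suppose not. After reversing time if necessary, the block has at least $N$ steps before reaching $x_0$. Let $x'$ be its initial point. Lemma 7(b) gives $(x',x_N)\in\mathcal I$. By minimality, points $x_{-j}$ with $j>0$ come arbitrarily near $x_N$. Hence $(x',x_{-j})\in\mathcal I$ for some $j$, and so $(x',x_0)\in\mathcal I$. This contradicts extremality.

By the claim and compactness of the extremal blocks of length $2N$, there is a bump vector field $Z_\xi$ near $x_0$ with the following property. On every extremal block of length at least $2N$ we have $p_k\cdot Z_\xi(x_k)\ge0$, with strict inequality when $x_k$ lies in an open neighborhood $W_\xi$ of $x_0$.

The orbit closure of each element of $\mathcal N$ contains a minimal set, so each element visits some $W_\xi$. By compactness, finitely many $W_\xi$ suffice. Let $Z$ be the sum of their fields, with $Z=0$ if $\mathcal N$ is empty.

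There is $L\ge2N$ such that every extremal block of length at least $L$ visits one of these sets at a positive time. Otherwise a limit of longer and longer blocks would be an element of $\mathcal N$ avoiding them. On extremal blocks of length $\ell\in[L,2L]$ we therefore have
$$p_\ell\cdot\partial_t\varphi\big|_{t=0}=\sum_{k=1}^{\ell}p_k\cdot Z(x_k)>0 .$$
By compactness and continuity of normals, there are $c,t_0>0$ such that
$$\nu_\ell\cdot\partial_t\varphi\ge2c\tag{2}$$
on all extremal blocks of $g^t$ with these lengths, for $|t|\le t_0$. A similar bound holds after time reversal, because $-p_0\cdot\partial_t\Psi=p_\ell\cdot\partial_t\varphi$.

Near each such extremal block, apply Lemma 6 to $\Phi$ with parameters $\lambda=(t,x_0,u)$, extending the smooth data beyond $\partial U$. By (2), $\partial_t\gamma>0$ nearby. Parts (b) and (a) of the lemma show that every nearby block of $g^t$ has its endpoints in $\mathcal I_{t+\delta}$ for small $\delta>0$, uniformly. Near a block that is not extremal, the same follows from openness of $\mathcal I$.

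Use a finite cover and decrease $t_0$. Then, whenever $t<t'$, the endpoint pairs of all $g^t$-blocks with lengths in $[L,2L]$ form a compact subset of $\mathcal I_{t'}$. A neighborhood of this set also lies in $\mathcal I_{t'}$. Chains made of such blocks now give (i).

For (ii), expand $z_n-\gamma$ at the given extremal block, where it vanishes. By Lemma 6(b), its linear part is a positive multiple of
$$\nu_L\cdot z-ay-(\nu_L\cdot\partial_t\varphi)\,\delta .$$
The multiple is bounded below and the remainder is $O(|z|^2+y^2+\delta^2)$, uniformly over the finite cover. Decrease $t_0$ to absorb $\delta^2$, and apply (2) and Lemma 6(a). ∎

## 4. Chain control sets of $\Sigma$

For $\sigma=\pm1$, let $\mathcal H_\sigma$ be the set of nondegenerate systems for which $|p_k|^\sigma$ is unbounded along every bi-infinite extremal contained in a class. Both sets are invariant under time reversal.

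**Lemma 9.** *If $f\in\mathcal H_\sigma$, there is $K\ge N$ such that, for all systems near $f$, every extremal block of length $2K$ contained in a class satisfies*
$$\max(|p_0|^\sigma,|p_{2K}|^\sigma)\ge4|p_K|^\sigma.\tag{3}$$
*Consequently, $\mathcal H_\sigma$ is open.*

*Proof:* Otherwise take counterexamples with $K\to\infty$ and systems tending to $f$, normalized by $|p_K|=1$. If $\max_k|p_k|^\sigma$ stays bounded along a subsequence, center the blocks at $K$. If it tends to infinity, center them at a maximizing index. This index moves away from both ends, because consecutive ratios are bounded.

After normalization, a limit is a bi-infinite extremal in a class of $f$ with $|p_k|^\sigma$ bounded, a contradiction. Finally, (3) excludes a finite supremum along any bi-infinite extremal in a class, which gives openness. ∎

Fix $K\ge N$. Call an extremal block of length $K$ *contracting* if $|p_0|\le|p_K|/4$, and *expanding* if $|p_K|\le|p_0|/4$. These blocks form two disjoint compact sets.

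**Lemma 10.** *These sets have disjoint compact neighborhoods $\mathcal C,\mathcal E\subset M\times U^K$ for which the following holds, with some $\rho>0$, for all systems near $f$. If a block in $\mathcal C$ runs from $a$ to $a'$, every $x\in B(a,\rho)$ can be steered in $K$ steps to within $d(x,a)/2$ of $a'$. The same holds for $\mathcal E$ after time reversal.*

*Proof:* On a contracting block, the component of $\partial_x\varphi\,v$ along $\nu_K$ has norm at most $|v|/4$. The other component lies in the image of $D\Phi(0)$, so a linear feedback $w=w(v)$ cancels it. With this feedback, the derivative has norm less than $1/2$ for all nearby data. Now use compactness. ∎

In particular:

> (S) If a forward trajectory $(\zeta_k)$ in a class consists of blocks in $\mathcal C$, then $x\rightsquigarrow\zeta_0$ for every $x\in B(\zeta_0,\rho)$.

**Proposition 11.** *Let $f\in\mathcal H_1$.*

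*(a) Every class $E$ contains a point $z$ with $(z,z)\in\mathcal I$. The open sets $R_E=\mathcal I(z)$ and $C_E=\mathcal I^{-1}(z)$ do not depend on this choice, and $E\subset\overline{R_E}\cap\overline{C_E}$.*

*(b) There are finitely many classes. If $z_1,\dots,z_s$ are chosen in them as in (a), every system near $f$ has exactly $s$ classes, one containing each $z_j$.*

*(c) Every forward invariant class is an attractor.*

*Proof:* Take $K$ from Lemma 9 and fix a class $E$. Consider two consecutive blocks of length $K$ in $E$. By (3), either the first is expanding, or the second is contracting, or their outer endpoints form a pair in $\mathcal I$.

Compactness extends this alternative, after decreasing $\rho$. Let $h$ be near $f$, and let $\beta,\beta'$ be $h$-blocks near $E$ with a sufficiently small gap between them. Then
$$\beta\in\mathcal E,\quad\text{or}\quad\beta'\in\mathcal C,\quad\text{or}\quad B(a,\rho)\times B(a',\rho)\subset\mathcal I_h,$$
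where $a$ is the start of $\beta$ and $a'$ is the end of $\beta'$. In the last case, call the pair *linked*. Since $\mathcal C\cap\mathcal E=\emptyset$, we obtain:

> (O) In a string of blocks with no linked consecutive pair, a block outside $\mathcal E$ is followed only by blocks in $\mathcal C$, and a block outside $\mathcal C$ is preceded only by blocks in $\mathcal E$.

*Step 1. For $x,y\in E$, there are trajectories from arbitrarily near $x$ to arbitrarily near $y$.*

Choose a backward trajectory $(y_{-j})$ of $y$ in $E$. Take a chain with very small jumps from $x$ to $y_{-K}$, and prolong it along this trajectory until its length is a multiple of $K$. Regroup it into blocks of length $K$, lying near $E$ and with gaps smaller than $\varepsilon<\rho/3$.

Remove a maximal collection of disjoint linked consecutive pairs. By (O), each remaining string has a block preceded only by blocks in $\mathcal E$ and followed only by blocks in $\mathcal C$. Keep this block and extend it in both directions using Lemma 10. This replaces the string by a true trajectory whose ends move by at most $2\varepsilon$.

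The linked pairs can now be replaced by exact connections between these ends. The resulting trajectory runs from near $x$ to near some $y_{-j}$ with $0\le j\le K$. Continue it for $j$ steps and let $\varepsilon\to0$.

*Step 2. Proof of (a).*

Cut a bi-infinite trajectory in $E$ into blocks of length $K$. If it has a linked pair, then $E\times E$ meets $\mathcal I$. Otherwise, by (O), a shift and possibly time reversal give a forward trajectory $(\zeta_k)$ in $E$ made of blocks in $\mathcal C$. By Lemma 7(a) and (S),
$$\mathcal I(\zeta_0)\cap B(\zeta_K,\rho)\ \text{ is a nonempty open subset of }E.\tag{4}$$
So in either case there are $a,a'\in E$ with $(a,a')\in\mathcal I$.

By Step 1, a trajectory runs from near $a'$ to a point $z$ near $a$. Openness of $\mathcal I$ shows that $(z,z)$, $(a,z)$ and $(z,a')$ belong to $\mathcal I$. Thus $z\in E$. Since $R_E$ and $C_E$ are neighborhoods of $z$, Step 1 gives $E\subset\overline{R_E}\cap\overline{C_E}$. It also shows that any two choices of $z$ form a pair in $\mathcal I$.

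Combining this with (4), we obtain:

> (S′) A forward trajectory in $E$ made of blocks in $\mathcal C$ starts in $C_E$. A backward trajectory in $E$ made of blocks in $\mathcal E$ ends in $R_E$.

*Step 3. Proof of (b).*

Let $h_i\to f$, and let $E^i$ be a class of $h_i$. Along a subsequence, $E^i$ converges to a subset of a class $E$ of $f$. Choose $z\in E$ as in (a). We show that $z\in E^i$ for infinitely many $i$.

Choose finite sets $F^+\subset R_E$ and $F^-\subset C_E$, each coming within $\rho/2$ of every point of $E$. For large $i$, the system $h_i$ steers $z$ to every point of $F^+$, and every point of $F^-$ to $z$. Cut a bi-infinite trajectory $(x^i_k)$ in $E^i$ into blocks. If it has a linked pair, then $z$ can be steered to $E^i$ and $E^i$ to $z$. Hence $z\in E^i$.

Otherwise, after passing to a subsequence, shifting and possibly reversing time, all blocks from time zero on lie in $\mathcal C$. A limit trajectory starts in $C_E$ by (S′), so $h_i$ steers $x^i_0$ to $z$ for large $i$. Conversely, $z$ reaches a point of $F^+\cap B(x^i_0,\rho)$, and (S) gives $z\rightsquigarrow x_0^i$. Again $z\in E^i$.

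Taking $h_i=f$ proves finiteness. For general $h_i$, the argument shows that every class of a nearby system contains some $z_j$. Each $z_j$ remains in a class, by openness of $\mathcal I$. Distinct $z_j$ remain in distinct classes, by closedness of $\rightsquigarrow$.

*Step 4. Proof of (c).*

Now $R_E\subset E$. Let $W$ be a small compact neighborhood of $E$ meeting no other class. We claim that every backward trajectory $(x_k)_{k\le0}$ in $W$ ends in $E$. Cut it into blocks of length $K$.

- If there is a linked pair, the trajectory enters $R_E$.
- If all blocks lie in $\mathcal C$, some point of $E$ near $x_{-jK}$ can be steered to within $2^{-j}\rho$ of $x_0$, for every $j$. Hence $x_0\in E$.
- Otherwise, by (O), all sufficiently early blocks lie in $\mathcal E$. A limit of the shifts by $-jK$ lies in one class, hence in $E$. By (S′), the original trajectory meets $R_E$.

This proves the claim. By compactness, for each neighborhood $W'$ of $E$ there is $k$ such that every block in $W$ of length at least $k$ ends in $W'$. Take $W'\subset W$ with $f(U\times W')\subset W$. Trajectories starting sufficiently near $E$ stay in $W'$ for $k$ steps, and then forever by induction. Applying the same observation to smaller $W'$ shows that they converge to $E$. ∎

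The sets $\overline{R_E}$ and $\overline{C_E}$ may still touch without overlapping. Let $x\in E\setminus(R_E\cup C_E)$, and take a bi-infinite trajectory in $E$ with $x_0=x$. Its past is extremal: if $(x_{-k},x)\in\mathcal I$, then $x_{-k}\in\overline{R_E}$ would give $x\in R_E$. Similarly, its future is extremal. Call $x$ a *contact* if, for some such trajectory, the past and the future have the same unit normal at $x$.

Let $\mathcal G$ be the set of systems in $\mathcal H_1$ without contacts.

**Proposition 12.** *The set $\mathcal G$ is open, and its elements satisfy assertions 1–5 of Theorem 3.*

*Proof:* Let $h_i\to f\in\mathcal H_1$, and suppose that each $h_i$ has a contact. By Proposition 11(b), we may assume that it belongs to the class containing a fixed $z_j$. Openness of $\mathcal I$ and continuity of normals show that a limit is a contact of $f$. Hence $\mathcal G$ is open.

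Let $f\in\mathcal G$. The open set $D^\circ=R_E\cap C_E$ lies in $E$. We show that it is dense in $E$. If $x\in E$ belongs to $R_E$ or to $C_E$, this follows from Proposition 11(a). Otherwise the two normals at $x$ differ, and Lemma 7(b) gives
$$x\in\overline{\mathcal I(x_{-N})\cap\mathcal I^{-1}(x_N)}\subset\overline{D^\circ}.$$

Any two points of $D^\circ$ are joined by a trajectory in $D^\circ$. Thus $D^\circ$ lies in a control set $D$, and $\overline D=E$. Every control set with nonempty interior lies in some class, so it meets the corresponding $D^\circ$ and equals $D$. This proves assertions 1 and 2.

For assertion 3, classes are upper semicontinuous because $\rightsquigarrow$ is closed. They are lower semicontinuous because each point of $D^\circ$ stays in the class of $z_j$ under small perturbations.

A minimal closed forward invariant set equals $\overline{\mathcal R(x)}$ for each of its points $x$, so it lies in a class $E$. It has interior by Lemma 7(a). It therefore meets $D^\circ$ and equals $E$. Together with Proposition 11(c), this proves assertion 4.

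Finally, if $E=M$, the nonempty open sets $\mathcal I(x)$ and $\mathcal I^{-1}(y)$ both meet $D^\circ$. Hence $y\in\mathcal R(x)$, which proves assertion 5. ∎

## 5. Generic systems and chain controllability

It remains to prove that $\mathcal G$ is dense when $n\le3$. For a closed box $P\subset\mathbb R^k$, let $\|\cdot\|_P$ be the norm whose unit ball is $P$ translated to the origin.

**Lemma 13.** *Let $X\subset\mathbb R^k$ be compact, let $\tau:X\to\mathbb R$, and fix $C$. Suppose that $X$ has finite covers by boxes of arbitrarily small diameter, with multiplicity at most $C$, such that every box $P$ satisfies*
$$|\tau(x)-\tau(x')|\le C\operatorname{vol}(P)\,\|x-x'\|_P^2\qquad(x,x'\in X\cap P).$$
*Then $\tau(X)$ has measure zero.*

*Proof:* Discard the boxes that miss $X$, and divide each remaining box $P$ into $q^k$ equal boxes. If all of these meet $X$, any two points of $X\cap P$ are connected within $X\cap P$ by at most $kq+1$ steps of norm at most $4/q$. The oscillation of $\tau$ on $X\cap P$ is then at most $C'\operatorname{vol}(P)/q$.

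Otherwise $\operatorname{vol}(P)\le q^k\operatorname{vol}(P\setminus X)$, and the oscillation is at most $4Cq^k\operatorname{vol}(P\setminus X)$. If the diameters are at most $\eta$, summation bounds the outer measure of $\tau(X)$ by
$$C''\big(q^{-1}\operatorname{vol}(X_\eta)+q^k\operatorname{vol}(X_\eta\setminus X)\big),$$
where $X_\eta$ is the closed $\eta$-neighborhood of $X$. Let $\eta\to0$ and then $q\to\infty$. ∎

For the rest of the paper, $n\le3$, the system $f$ is smooth and nondegenerate, and $g^t$ is the family of Proposition 8.

**Proposition 14.** *For almost every $t\in[-t_0,t_0]$, we have $g^t\in\mathcal H_{-1}$.*

*Proof:* For each exceptional $t$, choose a bi-infinite extremal in a class of $g^t$ with $\inf|p_k|>0$. Replacing it by a limit of its shifts, we may assume that
$$1=|p_0|\le|p_k|\qquad(k\in\mathbb Z).$$
Put $(x,\nu)=(x_0,p_0)$. It suffices to treat those $t$ for which $(x,\nu)$ lies in one small subset of the unit cotangent bundle. Take two such values $t<t'$, and put $\delta=t'-t$. Primes refer to the extremal chosen for $t'$, and $E$ is the class chosen for $t$.

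*Step 1. A gain of $\delta$ per block accumulates to a gain of order $\sqrt\delta$.*

Fix $\kappa>0$ with $4C\kappa^2<c$ and $\kappa\sqrt{2t_0}<\rho$. Choose $J<-1$ and numbers
$$0=Y_J\le\dots\le Y_{-1}=\kappa\sqrt\delta,\qquad Y_{j+1}-Y_j\le c\delta/2 .$$
Put $y_j=Y_j/|p_{jL}|$ and $a_j=|p_{jL}|/|p_{(j+1)L}|$. Since $|p_k|\ge1$, for $J\le j<-1$ we have
$$y_{j+1}-a_jy_j\le c\delta/2,\qquad C(y_j^2+y_{j+1}^2)<c\delta/2 .$$
By Proposition 8(ii), $g^{t'}$ steers $x_{JL}$ successively through the points $\exp_{x_{jL}}(y_j\nu_{jL})$. Since $a_{-1}y_{-1}=\kappa\sqrt\delta$, one more application gives
$$\mathcal I_{t'}(x_{JL})\supset\{\exp_xz:\ |z|<\rho,\ \nu\cdot z+C|z|^2<\kappa\sqrt\delta\}.$$
The analogous statement holds after time reversal.

*Step 2. The two extremals cannot cross in both directions.*

Pass to a chart and normalize $\nu,\nu'$ in its Euclidean norm. This only changes the constants. Within a fixed small distance of $x$, define
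$$A^\pm=\{w:\ \mp\nu\cdot(w-x)+C|w-x|^2<\kappa\sqrt\delta\},$$
$$B^\pm=\{w:\ \mp\nu'\cdot(w-x')+C|w-x'|^2<0\}.$$
For $g^{t'}$, Step 1 shows that $A^-$ is reached from a point of $E$, and that $A^+$ can be steered to a point of $E$. Proposition 8(ii), with no parameter increment, gives $B^-\subset\mathcal I_{t'}(x'_{-L})$ and $B^+\subset\mathcal I_{t'}^{-1}(x'_L)$.

Suppose that both $B^-\cap A^+$ and $A^-\cap B^+$ are nonempty. By Proposition 8(i), $g^{t'}$ joins any two points of $E$. Hence $(x'_{-L},x'_L)\in\mathcal I_{t'}$, contrary to extremality. So one of the intersections is empty.

Put $v=x'-x$, $\theta=|\nu'-\nu|$ and $s=1/(8C)$. We have $\nu'\cdot(\nu'-\nu)=\theta^2/2=-\nu\cdot(\nu'-\nu)$. Therefore the points $x'\pm s(\nu'-\nu)$ belong to $\overline{B^\pm}$. They also belong to the open sets $A^\mp$ if
$$|\nu\cdot v|+2C|v|^2-s\theta^2/4<\kappa\sqrt\delta .$$
This inequality must therefore fail. With a new constant $C$, we obtain
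$$|t-t'|^{1/2}+|\nu-\nu'|^2\le C\big(|\nu\cdot(x'-x)|+|x'-x|^2\big).\tag{5}$$
Since $|\nu\cdot v|\le|\nu'\cdot v|+\theta|v|$, increasing $C$ makes (5) valid for either order of $t,t'$.

*Step 3. Counting.*

Embed the chart in $\mathbb R^3$ and take the closure of the chosen triples $(t,x,\nu)$. Inequality (5) persists. It shows that $t=\tau(x)$ and $\nu=\nu(x)$ are functions on a compact set $X\subset\mathbb R^3$.

For $x\in X$ and small $\eta$, let $P(x,\eta)$ be a box centered at $x$, with half-sides $\eta,\eta,\eta^2$ and its short side along $\nu(x)$. Its volume is $8\eta^4$.

Suppose that $P(x,\eta)$ meets $P(x',\eta)$. In the notation of Step 2, we then have $|v|\le4\eta$ and $|\nu\cdot v|\le2\eta^2+2\theta\eta$. By (5), $\theta=O(\eta)$. Hence
$$P(x',\eta)\subset P(x,C_1\eta)$$
for a constant $C_1\ge1$.

Choose a maximal disjoint family of boxes $P(x_i,\eta/C_1)$. The boxes $P_i=P(x_i,\eta)$ cover $X$. Comparing volumes inside $P(x_i,C_1\eta)$ bounds their multiplicity by $C_1^8$.

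For $x,x'\in X\cap P_i$, inequality (5) gives $|\nu(x)-\nu(x_i)|=O(\eta)$. Therefore
$$|\nu(x)\cdot(x'-x)|+|x'-x|^2\le C_2\,\eta^2\|x'-x\|_{P_i}.$$
Squaring (5) now gives
$$|\tau(x)-\tau(x')|\le C_3\operatorname{vol}(P_i)\,\|x'-x\|_{P_i}^2 .$$
Lemma 13 completes the proof. ∎

**Proposition 15.** *For almost every $t\in[-t_0,t_0]$, we have $g^t\in\mathcal H_1$.*

*Proof:* For each pair $O,O'$ from a countable base of $M$, consider the parameters for which one class of $g^t$ meets both sets. Discard the infimum of these parameters, if there are any. For every remaining $t$, two open sets meeting one class of $g^t$ also meet one class at a smaller parameter. By Proposition 8(i), they are joined by a trajectory of $g^t$.

Fix such a $t$ with $g^t\in\mathcal H_{-1}$. Suppose that a bi-infinite extremal in a class $E$ has bounded normal. By Lemma 9, there is $K$ such that the numbers $q_j=|p_{jK}|$ satisfy, for each $j$,
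$$q_{j-1}\le q_j/4\qquad\text{or}\qquad q_{j+1}\le q_j/4 .$$
The first alternative at $j$ forces the first at $j-1$. The second at $j$ forces the second at $j+1$. Since $(q_j)$ is bounded, both must occur. Thus all sufficiently early blocks are contracting, and all sufficiently late blocks are expanding.

Let $(\zeta_k)$ be a limit of the shifts by $-jK$. It lies in $E$ and consists of contracting blocks. Some $x_k$ with $k<0$ belongs to $B(\zeta_0,\rho)$. By Lemma 7(a) and (S), the set
$$O=\mathcal I_t(x_{k-N})\cap B(\zeta_0,\rho)$$
is a nonempty open subset of $E$. Time reversal gives a nonempty open set $O'\subset E\cap\mathcal I_t^{-1}(x_l)$ with $l>0$.

A trajectory joins $O$ to $O'$. Hence $(x_{k-N},x_l)\in\mathcal I_t$, contradicting extremality. ∎

**Proposition 16.** *If $f\in\mathcal H_1$, then $g^t\in\mathcal G$ for almost every sufficiently small $t$.*

*Proof:* For small $t$, we have $g^t\in\mathcal H_1$, and its classes are labelled by fixed points $z_1,\dots,z_s$ with $(z_j,z_j)\in\mathcal I_t$. Fix one of them, $z$. For each $t$ at which its class has a contact, choose a contact $x$ with unit normal $\nu$. As before, restrict to a small subset of the unit cotangent bundle and use a chart.

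Take two such values $t<t'$. Put $\delta=t'-t$ and $v=x'-x$. Proposition 8(i) joins $z$ to $x_{-L}$, and $x_L$ to $z$, in the system $g^{t'}$. Proposition 8(ii), with $y=0$, then gives
$$\nu\cdot v+C|v|^2<c\delta\ \Longrightarrow\ x'\in\mathcal I_{t'}(z),$$
$$-\nu\cdot v+C|v|^2<c\delta\ \Longrightarrow\ x'\in\mathcal I_{t'}^{-1}(z).$$
The contact $x'$ belongs to neither set. Consequently,
$$c\delta+|\nu\cdot v|\le C|v|^2 .$$

We may assume that $C|v|\le1/4$ and that all chosen normals are within $1/4$ of a fixed unit vector $\nu_*$. Let $\pi$ be the orthogonal projection onto $\nu_*^\perp$, regarded as a subspace of $\mathbb R^2$. Then $|\nu_*\cdot v|\le|v|/2$, and hence
$$|t-t'|\le C'|\pi x-\pi x'|^2 .$$
Thus $t$ is a function of $\pi x$, and it extends to the closure of its domain with the same bound. Lemma 13, applied to square grids in $\mathbb R^2$, shows that these values of $t$ have measure zero. ∎

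*Proof of Theorem 3:* By Propositions 5 and 15, smooth systems in $\mathcal H_1$ are dense in $\mathcal S^r$. By Proposition 16, each of them is a $C^\infty$ limit of systems in $\mathcal G$. Thus $\mathcal G$ is dense, and Proposition 12 gives the rest. ∎

**Remark 17.** The theorem does not exclude control sets with empty interior. For $f\in\mathcal G$, any such set lies in the nowhere dense set $\bigcup_j(E_j\setminus D_j)$.

The assumptions on $U$ ensure that every control value can be varied in both directions within its face, which fails at the endpoints of an interval. The assumption $n\le3$ enters through volumes. In dimension $n$, the boxes of Proposition 14 have volume of order $\eta^{n+1}$, while $t$ oscillates on them by order $\eta^4$. We do not know whether Theorem 3 holds for $n\ge4$.
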